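\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{sass}{Standing Assumption}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ee}{\mathrm{e}}

\title{\bf Optimal accuracy of low-dimensional limiting state of charge estimators for series battery packs under white voltage noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With noise-free voltages, the minimum state of charge (SOC) of $N$ cells in series can be estimated by a hybrid system whose dimension does not depend on $N$. We determine what this economy costs under independent white voltage noises. The cells have a strictly increasing open circuit voltage (OCV), and each SOC departs from a common Coulomb count at an unknown bounded rate. We prove that the best worst-case error, at risk $\alpha$, of all hybrid estimators with $n$ voltage-driven states is a bias term plus a term of order $((N/n)\ln(1/\alpha)+\ln N)^{1/3}$, as long as this error is below the trivial value $1/2$. We obtain the exact constant when $N/n\to\infty$, $\alpha\to0$, the term $\ln N$ is negligible, and the OCV slope is nearly constant on the scale of the error around its flattest point. In this regime, an estimator of dimension $n+2$ comes within a factor $1.041$ of the optimum. It runs ordinary single-cell observers, each of which moves to the next cell when its accumulated correction reaches a new level. A further lower bound covers arbitrary sampled-data algorithms with finite memory.
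\end{abstract}

\section{Introduction}
A series battery pack has to stop discharging as soon as one of its cells is empty. Its management system therefore needs the minimum state of charge (SOC) over the cells. One observer per cell provides this quantity, at a cost that grows with the number $N$ of cells, and many cheaper schemes have been proposed, see e.g., \cite{Plett,Mawonou,Zhou}. Khalil, Postoyan, Ra\"el and Ne\v{s}i\'c \cite{KPRN} gave one with a convergence proof. It has two continuous states whatever $N$ is, and it runs one observer on a cell selected by comparing instantaneous estimates of the $N$ open circuit voltages (OCV). Measurement noise is left open in \cite{KPRN}. It bears on the very principle of the method: noisy voltages must be filtered before they are compared, and filtering all of them takes $N$ states. This raises the question of how accurate an estimator of a given dimension can be.

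In this work, we answer this question for independent white voltage noises of intensity $\nu$. We assume that each SOC departs from a common Coulomb count at a rate of at most $\rho$, that the voltage model is wrong by at most $\beta$, and that the OCV has minimum slope $a_1>0$. Let $\delta^\star$ be the smallest error that a hybrid estimator with $n$ voltage-driven states can guarantee with probability $1-\alpha$ at each sufficiently large time. Whenever $\delta^\star<1/2$, we determine it up to factors that depend only on the ratio of the extreme OCV slopes. We also show that
\begin{equation}\label{law}
\delta^\star\sim\frac{\beta}{a_1}+\left(\frac{3\rho\nu^2}{2a_1^2}\,\frac Nn\,\ln\frac1\alpha\right)^{1/3}
\end{equation}
when $N/n\to\infty$, $\alpha\to0$ and $\ln n=o((N/n)\ln(1/\alpha))$, provided that the OCV slope is asymptotically constant on the scale $\delta^\star$ around its flattest point. Hence, at fixed dimension, the error due to noise must grow like $N^{1/3}$, whereas it grows like $(\ln N)^{1/3}$ for a full bank of observers.

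The main construction keeps the observer of \cite{KPRN}, up to a constant drift term, and replaces the switching logic. The observer visits the cells cyclically and leaves a cell only when its accumulated correction has gained a fixed amount. A low cell thus retains the observer, and no voltages are ever compared. The error bound is explicit for all $N$, $n$ and $\alpha\le1/4$, and it is asymptotically within a factor $(9/8)^{1/3}<1.041$ of (\ref{law}). A second construction attains the constant in (\ref{law}). Finally, we prove a lower bound for algorithms that process all $N$ sampled voltages in an arbitrary way but store a limited number of bits, which includes the digital implementations of \cite{KPRN}.

The closest results are in sequential statistics. For constant means, the lowest mean is tested against a threshold in \cite{KKG}, a sharp constant for best-arm selection by elimination is found in \cite{HKS}, and selection with a single stored arm is shown to be possible in \cite{AW}. Leaving a data stream when a cumulative sum crosses a level is the principle of the search and detection rules in \cite{Lai,XMM}. A cube root of the number of arms appears in the regret of drifting bandits \cite{BGZ}. These works concern testing, selection or regret, and do not give the error of tracking a moving minimum with few states. Our lower bounds adapt known tools: the information argument for adaptive linear sensing \cite{ACD}, triangular least favorable signals \cite{Kor}, the second moment method \cite{IS}, and the hide-and-seek problem of \cite{Shamir}. To our knowledge, the law (\ref{law}) and the estimators that achieve it are new.

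Section \ref{sec:not} fixes the notation and the class of estimators, and Section \ref{sec:model} states the model. The design is given in Section \ref{sec:design}. Section \ref{sec:guar} contains the results and their proofs. The bounds are evaluated in Section \ref{sec:num}, and Section \ref{sec:conc} concludes.

\section{Notation and preliminaries}\label{sec:not}
We write $x_+:=\max\{x,0\}$, $|\cdot|$ for the Euclidean norm, $\mathbf e_i$ for the $i$-th unit vector of $\mathbb R^N$ and $\mathbf 1\{\cdot\}$ for an indicator. We use Girsanov's theorem, and It\^o's formula for $C^1$ functions with a locally Lipschitz derivative, see \cite[Chapter 3]{KS}.

White noise has no pointwise values, so the measurements are represented by their time integral $z(t)\in\mathbb R^N$. An \emph{estimator} is a hybrid system
\begin{equation}\label{general}
\begin{aligned}
d\xi&=f(t,\xi)\,dt+G(t,\xi)\,dz, &&(t,\xi)\in\mathcal C,\\
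\xi^+&\in\mathcal G(t,\xi), &&(t,\xi)\in\mathcal D,
\end{aligned}
\qquad\qquad \hat s=\phi(t,\xi),
\end{equation}
with a prescribed initial state and Borel data, which may depend in any way on the pack current. A \emph{solution} on $[0,T]$ is an adapted c\`adl\`ag process with finitely many jumps that satisfies (\ref{general}), on some filtered probability space carrying the Brownian motion that drives $z$. We require solutions to exist for every $T$ and every scenario of Section \ref{sec:model}.

As in \cite{KPRN}, the \emph{dimension} of an estimator does not count the integer variables that are constant on flows. The estimator has \emph{rank} $n$ if $\operatorname{rank}G\le n$ everywhere. This is the case if it has dimension $n$, or if only $n$ of its states are driven by the voltages. Each such state may use any time-varying combination of the $N$ voltages.

\section{Battery pack modeling}\label{sec:model}
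\subsection{Individual cell}
The $N\ge2$ cells carry the same known current $u$. In the first order equivalent circuit used in \cite{KPRN}, cell $i$ has SOC $s_i$ and terminal voltage $V(s_i)-U_{RC,i}-R_{\mathrm{int},i}u$, where $V$ is the OCV and $\dot U_{RC,i}=-U_{RC,i}/\tau_{d,i}+u/C_{d,i}$. We borrow from \cite{KPRN} the shared filter
\begin{equation}\label{rc}
\dot{\overline U}_{RC}=-\overline U_{RC}/\tau_d+u,
\end{equation}
and add $\overline U_{RC}/C_{d,i}+R_{\mathrm{int},i}u$ to the measured voltage. Denoting by $z_i$ the integral of the result, we consider the model
\begin{equation}\label{model}
\dot s_i=-\frac{u}{3600Q}+w_i,\qquad dz_i=\big(V(s_i)+b_i\big)dt+\nu\,dW_i .
\end{equation}
Here $Q$ is a nominal capacity, $\nu>0$, and $W=(W_1,\dots,W_N)$ is a standard Brownian motion. The term $w_i$ accounts for the deviation of the cell capacity from $Q$, which may vary with time, and for self-discharge and balancing currents. The term $b_i$ collects the mismatch $\overline U_{RC}/C_{d,i}-U_{RC,i}$, which is estimated in \cite[Proposition 1]{KPRN}, sensor offsets, and errors in the resistances or in the OCV.

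\begin{sass}[SA1]
The map $V$ is continuously differentiable on $\mathbb R$, with $0<a_1\le V'\le a_2<\infty$ and $a_1=\min_{[0,1]}V'$. \hfill$\Box$
\end{sass}

This is the OCV assumption of \cite{KPRN}, with an extension outside $[0,1]$ that does not lower the minimum slope.

\subsection{Multi-cell}
A \emph{scenario} is a deterministic choice of $u$ and of $s_i(0)$, $w_i$, $b_i$ for all $i$ that satisfies the next assumption.

\begin{sass}[SA2]
The signals $u,w_i,b_i$ are measurable and $u$ is locally bounded. For known $\rho>0$ and $\beta\ge0$, we have $|w_i(t)|\le\rho$, $|b_i(t)|\le\beta$ and $s_i(t)\in[0,1]$ for all $i$ and $t\ge0$. \hfill$\Box$
\end{sass}

The individual capacities thus need not be known. The case where they are known, as in \cite{KPRN}, is treated in Proposition \ref{prop:cap}.

\subsection{Limiting cell}
The quantity to be estimated is $s_{\min}:=\min_i s_i$. Throughout, $n\in\{1,\dots,N\}$, $K:=\lceil N/n\rceil$ and $\alpha\in(0,1/4]$.

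\begin{defn}
An estimator is \emph{$(\delta,\alpha)$-accurate} if there is $t_0$ such that
\[
\PP\big(|\hat s(T)-s_{\min}(T)|>\delta\big)\le\alpha
\]
for every $T\ge t_0$, every scenario and every solution on $[0,T]$. We denote by $\delta^\star$ the infimum of such $\delta$ over all estimators of rank $n$. \hfill$\Box$
\end{defn}

The constant estimate $1/2$ shows that $\delta^\star\le1/2$. Our bounds are expressed with
\begin{equation}\label{E}
\cE(\Lambda):=\frac\beta{a_1}+\left(\frac{3\rho\nu^2\Lambda}{2a_1^2}\right)^{1/3},\qquad
\bar a(\delta):=\min_{s\in[\delta,1-\delta]}\ \max_{|s'-s|\le\delta}V'(s'),\qquad
\kappa(\delta):=\frac{a_1}{\bar a(\delta)}.
\end{equation}
The function $\kappa$ is continuous on $[0,1/2]$, takes values in $[a_1/a_2,1]$ and satisfies $\kappa(0)=1$. Moreover, $\kappa(\delta)=1$ if $V$ has slope $a_1$ on a subinterval of $[0,1]$ of length $2\delta$.

\section{Hybrid design}\label{sec:design}
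We split the cells into $n$ nonempty groups of sizes $K_j\le K$ and assign one observer to each group. We call the resulting system the \emph{scanning estimator}.

\subsection{Continuous-time dynamics}
Observer $j$ has a state $\hat s_j$ and a counter $k_j\in\mathbb Z_{\ge0}$. With the cells of group $j$ numbered from $0$ to $K_j-1$, the selected cell $\sigma_j$ is the one with number $k_j \bmod K_j$. On flows, the counters are constant and
\begin{equation}\label{flow}
\dot p=-\frac u{3600Q}-\gamma,\qquad d\hat s_j=\dot p\,dt+\ell\big(dz_{\sigma_j}-V(\hat s_j)\,dt\big),
\end{equation}
where $\ell>0$ and $\gamma>\rho$. The shared state $p$ is a Coulomb counter that falls behind every cell, and $\hat s_j-p$ is the correction accumulated by observer $j$. We initialize $p$, $\hat s_j$ and $k_j$ at $0$.

\subsection{Discrete-time dynamics and switching logic}
Let $\varepsilon>0$. The system flows while $\hat s_j-p<(k_j+1)\varepsilon$ for all $j$, and jumps according to
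\begin{equation}\label{jump}
k_j^+=k_j+1\quad\text{for each $j$ such that}\quad\hat s_j-p=(k_j+1)\varepsilon .
\end{equation}
No other state changes at a jump.

The idea is as follows. The record value of $\hat s_j-p$ cannot increase by $K\varepsilon$ unless every cell of the group contributes $\varepsilon$. A cell whose SOC is well below $\hat s_j$ can contribute only with the help of the noise, so it limits the estimate without having to be identified.

\subsection{Hybrid model}
The scanning estimator consists of (\ref{rc}), (\ref{flow}), (\ref{jump}) and the output
\begin{equation}\label{out}
\hat s:=\min_j\hat s_j+c,
\end{equation}
where $c$ is a constant. It has rank $n$ and dimension $n+2$, and it reads only $n$ voltages at a time.

Between jumps, (\ref{flow}) has a unique solution because $V$ is globally Lipschitz. Its noise term $\widetilde W_j:=\int dW_{\sigma_j}$ is a continuous martingale with quadratic variation $t$, hence a Brownian motion, and its drift has linear growth. By Gronwall's lemma, $\hat s_j-p$ is almost surely bounded on bounded time intervals. Since the $k$-th jump of $k_j$ requires $\hat s_j-p=k\varepsilon$, there is no Zeno behavior and the solution exists for all times.

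\begin{rem}
Replacing $s_i$, $u$, $z$ and $V(\cdot)$ by $1-s_i$, $-u$, $-z$ and $-V(1-\cdot)$ transfers all the results to the maximum SOC. Two copies of the estimator give both limits simultaneously, at risk $2\alpha$. \hfill$\Box$
\end{rem}

\section{Accuracy guarantees}\label{sec:guar}
\subsection{Main results}
We first bound the two tails of the error for arbitrary $\ell,\varepsilon>0$ and $\gamma>\rho$. Let
\[
\lambda:=\ell a_1,\qquad \varsigma:=\nu\sqrt{\ell/a_1},\qquad \mu:=\gamma-\rho .
\]

\begin{prop}\label{prop:low}
For any scenario, any $j$ and any $T,r\ge0$, the solution to (\ref{flow}), (\ref{jump}) satisfies
\[
\PP\Big(s_{\min}(T)-\hat s_j(T)>\ee^{-\lambda T}+\frac\beta{a_1}+\frac{\gamma+\rho}\lambda+\varsigma r\Big)\le2\ee^{-r^2}.
\]
\end{prop}

\begin{prop}\label{prop:up}
Let $A:=9\big(1+2K\lambda(K\varepsilon+\varsigma)/\mu\big)$. For any scenario, any cell $i$ of any group $j$ and any $T,r\ge0$, the solution to (\ref{flow}), (\ref{jump}) satisfies
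\[
\PP\Big(\hat s_j(T)-s_i(T)\ge\frac\beta{a_1}+K\varepsilon+\varsigma r\Big)\le2\big(A(1+r)^2\ee^{-r^2}\big)^{1/K}.
\]
\end{prop}

Proposition \ref{prop:up} is the key property of the switching logic. Whatever the other cells do, the observer overestimates cell $i$ essentially no more than an observer dedicated to that cell would with $K$ times the noise variance. Balancing the two tails gives the next theorem.

\begin{thm}\label{thm:scan}
Let $r_1:=\sqrt{K\ln(4/\alpha)}+2$, $r_2:=\sqrt{\ln(4n/\alpha)}$ and $S:=r_1+r_2+1$. Select $\ell,\gamma,\varepsilon,c$ such that
\[
\varsigma^3=\frac{4\rho\nu^2}{a_1^2S},\qquad \mu=\frac{\lambda\varsigma}3,\qquad\varepsilon=\frac\varsigma{3K},\qquad c=\frac\varsigma2\Big(\frac S2+\frac13+r_2-r_1\Big).
\]
Then the scanning estimator is $\big(\cE(\tfrac98S^2),\alpha\big)$-accurate, with $t_0=\lambda^{-1}(\ln(3/\varsigma))_+$. \hfill$\Box$
\end{thm}

The converse holds for every estimator of the form (\ref{general}), whatever its switching logic and the number of its auxiliary states.

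\begin{thm}\label{thm:low}
If an estimator of rank $n$ is $(\delta,\alpha)$-accurate with $\delta<1/2$, then
\[
\delta\ge\kappa(\delta)\,\cE\Big(\max\Big\{\frac NnL_\alpha,\ \frac12\ln N\Big\}\Big),\qquad L_\alpha:=(1-2\alpha)\ln\frac{1-\alpha}\alpha .
\]
\end{thm}

The factor $9/8$ in Theorem \ref{thm:scan} can be removed asymptotically by a different design. Its role is to identify the optimal constant, as its bound is worse for moderate $\alpha$.

\begin{thm}\label{thm:sharp}
For any integer $M\ge1$, there is a $(\cE(\Lambda_M),\alpha)$-accurate estimator of rank $n$ and dimension $n+3$, where
\[
\Lambda_M:=\Big(1+\frac6M\Big)^4\Big[K\ln\frac3\alpha+2M^3\Big(K+\ln\frac{90Mn}\alpha\Big)\Big].
\]
\end{thm}

Together, these theorems give the trade-off between rank and accuracy.

\begin{cor}\label{cor}
Suppose that $\delta^\star<1/2$.
\begin{itemize}
\item[(i)] With $\Lambda_0:=\frac Nn\ln\frac1\alpha+\ln N$, we have $\frac12\kappa(\delta^\star)\,\cE(\Lambda_0)\le\delta^\star\le\frac72\,\cE(\Lambda_0)$.
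\item[(ii)] Along any sequence of parameters $(N,n,\alpha,\rho,\nu,\beta)$ with $N/n\to\infty$, $\alpha\to0$, $\ln n=o(\frac Nn\ln\frac1\alpha)$ and $\kappa(\delta^\star)\to1$,
\[
\delta^\star=(1+o(1))\,\cE\Big(\frac Nn\ln\frac1\alpha\Big),
\]
and the error bound of Theorem \ref{thm:scan} is at most $\big((9/8)^{1/3}+o(1)\big)\delta^\star$. \hfill$\Box$
\end{itemize}
\end{cor}

The rank condition is void for $n=N$. For $\beta=0$ and a given OCV, item (i) therefore shows that a rank of order $N\ln(1/\alpha)/\ln(N/\alpha)$ is necessary and sufficient to match the best unrestricted estimator up to a constant factor.

Known individual capacities can be exploited at the price of $R$ states that are not driven by the voltages. In the next statement, $\rho$ only bounds the uncertainty that remains once these capacities are accounted for.

\begin{prop}\label{prop:cap}
Replace $1/(3600Q)$ in (\ref{model}) by known constants $\chi_i$ lying in an interval of length $\Theta$, and consider only currents with $|\int_0^tu|\le\bar q$ for all $t$. Then Theorem \ref{thm:low} is unchanged. For any integer $R\ge1$, Theorem \ref{thm:sharp} holds with rank $n$, dimension $n+R+3$, the term $\ln(90Mn/\alpha)$ replaced by $R\ln(90MnR/\alpha)$, and $\Theta\bar q/(2R)$ added to the error. \hfill$\Box$
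\end{prop}

The estimator of \cite{KPRN} uses pointwise voltages, so under white noise it has to be run on samples. To cover such schemes, we define a \emph{$B$-bit estimator} with period $h>0$ and $B\ge1$ by
\[
Y_k:=\frac{z(kh)-z((k-1)h)}h,\qquad m_k=F_k(m_{k-1},Y_k)\in\{0,1\}^B,\qquad\hat s(kh)=\phi_k(m_{k-1},Y_k),
\]
where $m_0$ is fixed and $F_k,\phi_k$ are arbitrary Borel maps, which may depend on $u$.

\begin{thm}\label{thm:bits}
If a $B$-bit estimator is $(\delta,\alpha)$-accurate at the sampling times, with $\delta<1/2$, then
\[
\delta\ge\kappa(\delta)\,\cE\Big(\frac N{128B}\,\ee^{-3\omega^2-\omega\sqrt{8\ln N}}\Big),\qquad\omega:=\frac{2\bar a(\delta)\delta\sqrt h}\nu .
\]
\end{thm}

The number $\omega$ compares the required resolution with the noise on one sample. The exponential factor is bounded below if $\omega\le1/\sqrt{\ln N}$, and it is $N^{-o(1)}$ if $\omega=o(\sqrt{\ln N})$. In this range, access to all the voltages at every sample does not remove the polynomial dependence on $N$.

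\subsection{Proofs}
\subsubsection{Proof of Proposition \ref{prop:low}}
Let
\[
x:=\frac1\varsigma\Big(s_{\min}-\hat s_j-\ee^{-\lambda t}-\frac\beta{a_1}-\frac{\gamma+\rho}\lambda\Big),
\]
so that $x(0)\le0$. The function $s_{\min}$ is absolutely continuous, and $\dot s_{\min}-\dot p\le\gamma+\rho$ almost everywhere. When $x\ge0$, SA1 and $s_{\sigma_j}\ge s_{\min}$ give
\[
\ell\big(V(s_{\sigma_j})+b_{\sigma_j}-V(\hat s_j)\big)\ge\lambda\varsigma x+\lambda\ee^{-\lambda t}+\gamma+\rho .
\]
Hence the drift of $x$ is at most $-\lambda x$ when $x\ge0$. Its martingale part is $-\sqrt\lambda\,\widetilde W_j$, because $\ell\nu=\varsigma\sqrt\lambda$.

Set $\theta(t):=r\ee^{-\lambda(T-t)}$ and $U(t,x):=\ee^{-\theta(t)^2}\cosh(2\theta(t)x_+)$. For $x>0$, we have $\partial_xU\ge0$ and $\partial_tU-\lambda x\partial_xU+\frac\lambda2\partial_x^2U=0$. For $x\le0$, $U$ does not depend on $x$ and is nonincreasing in $t$. By It\^o's formula, $U(t,x(t))$ is a nonnegative local supermartingale whose initial value is at most $1$. Thus $\EE\cosh(2rx(T)_+)\le\ee^{r^2}$, and
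\[
\PP(x(T)>r)\le\ee^{r^2}/\cosh(2r^2)\le2\ee^{-r^2}.
\]

\subsubsection{Proof of Proposition \ref{prop:up}}
Let $X:=\hat s_j-p$ and $v:=s_i-p+\beta/a_1$. The function $v$ is deterministic, with $v(0)\ge0$ and $\dot v\ge\mu$. It suffices to show that
\[
P(T,r):=\PP\Big(\max_{[0,T]}X\ge v(T)+K\varepsilon+\varsigma r\Big)\le2f(r),\qquad f(r):=\big(A(1+r)^2\ee^{-r^2}\big)^{1/K}.
\]
Let $\tau_k$ be the first time at which $X=k\varepsilon$. Cell $i$ is selected on $[\tau_k,\tau_{k+1})$ exactly when $k\ge0$ belongs to a certain residue class modulo $K_j$. Put $x:=(X-v(T))/\varsigma$, and $x_k:=(k\varepsilon-v(T))/\varsigma$ for $k\in\mathbb Z$.

\emph{Step 1: one visit to cell $i$.} Suppose that $t\le T$, $\sigma_j=i$ and $x\ge0$. Then $\hat s_j-s_i\ge\varsigma x+\beta/a_1$, so the drift of $x$ is at most $-\lambda x$. Its martingale part is $\sqrt\lambda\,\widetilde W_j$. For $\vartheta\in(0,1]$, we use a mixture in the manner of \cite{RS},
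\[
\psi(x):=\int_0^\infty\theta^{\vartheta-1}\ee^{-\theta^2}\cosh(2\theta x_+)\,d\theta .
\]
This function is $C^1$ with a locally Lipschitz derivative. It is nondecreasing, log-convex, and constant on $(-\infty,0]$. An integration by parts gives $\frac12\psi''-x\psi'=\vartheta\psi$ for $x>0$. Hence $\ee^{-\vartheta\lambda t}\psi(x(t))$ is a bounded supermartingale during each visit to cell $i$, up to time $T$. For $k\ge0$ in the residue class of $i$, optional stopping gives, on $\{\tau_k\le T\}$,
\begin{equation}\label{visit}
\EE\big[\ee^{-\vartheta\lambda(\tau_{k+1}-\tau_k)}\mathbf 1\{\tau_{k+1}\le T\}\,\big|\,\mathcal F_{\tau_k}\big]\le\frac{\psi(x_k)}{\psi(x_{k+1})} .
\end{equation}

\emph{Step 2: product over the visits.} Let $\mathcal K$ be the set of integers $k$ in this residue class such that $0<x_{k+1}\le r+K\varepsilon/\varsigma$. This set is nonempty, and its elements are nonnegative since $x_0\le0$. By convexity of $\ln\psi$,
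\[
\ln\frac{\psi(x_{k+1})}{\psi(x_k)}\ge\frac1{K_j}\ln\frac{\psi(x_{k+1})}{\psi(x_{k+1-K_j})}.
\]
The right-hand sides telescope over $\mathcal K$. The smallest element of $\mathcal K$ has $x_{k+1-K_j}\le0$ and the largest has $x_{k+1}\ge r$. Moreover,
\[
\psi(0)=\frac{\Gamma(1+\vartheta/2)}\vartheta\le\frac1\vartheta,\qquad
\psi(r)\ge\frac{\ee^{r^2}}2\int_r^{r+1}\theta^{\vartheta-1}\ee^{-(\theta-r)^2}d\theta\ge\frac{\ee^{r^2}}{3(1+r)} .
\]
Consequently,
\begin{equation}\label{product}
\prod_{k\in\mathcal K}\frac{\psi(x_k)}{\psi(x_{k+1})}\le\Big(\frac{\psi(0)}{\psi(r)}\Big)^{1/K}\le\Big(\frac{3(1+r)\ee^{-r^2}}\vartheta\Big)^{1/K}.
\end{equation}

\emph{Step 3: uniformity in time.} Let $D:=2(K\varepsilon+\varsigma r)/\mu$. We split the event defining $P(T,r)$ into two cases.

\emph{Case a): $T\le D$, or $T>D$ and $\max_{[0,T-D]}X\le v(T)-\varepsilon$.} Each $k\in\mathcal K$ satisfies $k\varepsilon>v(T)-\varepsilon$, so $T-D\le\tau_k<\tau_{k+1}\le T$. These visits are therefore all completed, in a total time of at most $D$. We take $\vartheta=1/(1+K\lambda D)$ and apply (\ref{visit}) successively. By Markov's inequality and (\ref{product}), this case has probability at most
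\[
\ee^{\vartheta\lambda D}\Big(\frac{3(1+r)\ee^{-r^2}}\vartheta\Big)^{1/K}\le\big(3\ee(1+r)(1+K\lambda D)\ee^{-r^2}\big)^{1/K}\le f(r).
\]

\emph{Case b): $T>D$ and $\max_{[0,T-D]}X>v(T)-\varepsilon$.} Since $\dot v\ge\mu$, we have $v(T)-\varepsilon\ge v(T-D)+K\varepsilon+2\varsigma r$. This case has probability at most $P(T-D,2r)$.

We have shown that $P(T,r)\le f(r)+\mathbf 1\{T>D\}P(T-D,2r)$. As $D\ge2\varepsilon/\mu$, iterating this inequality terminates and gives $P(T,r)\le\sum_{l\ge0}f(2^lr)$. Since $A\ge1$, we have $f(2r)\le f(r)^2$, so the sum is at most $2f(r)$ if $f(r)\le1/2$. If $f(r)>1/2$, there is nothing to prove.

\subsubsection{Proof of Theorem \ref{thm:scan}}
The tuning gives $A=9(1+8K)\le81K$ and $\lambda\varsigma=a_1^2\varsigma^3/\nu^2=4\rho/S$. Let $r_0:=r_1-2$, so that $r_0\ge\sqrt K\ge1$. Then
\[
A(1+r_1)^2\le81r_0^2(4r_0)^2=(6r_0)^4\le\ee^{4r_0+4}=\ee^{r_1^2-r_0^2}.
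\]
Fix $T\ge t_0$. We apply Proposition \ref{prop:up} with $r=r_1$ to one cell that is limiting at time $T$, which gives a probability of at most $2\ee^{-r_0^2/K}=\alpha/2$. We apply Proposition \ref{prop:low} with $r=r_2$ to all $n$ observers, which gives a total probability of at most $\alpha/2$. Since $\ee^{-\lambda T}\le\varsigma/3$ and $(\gamma+\rho)/\lambda=\varsigma(S/2+1/3)$, we obtain with probability at least $1-\alpha$
\[
-\frac\beta{a_1}-\varsigma\Big(\frac S2+\frac23+r_2\Big)\le\min_j\hat s_j(T)-s_{\min}(T)\le\frac\beta{a_1}+\varsigma\Big(\frac13+r_1\Big).
\]
This interval has center $-c$ and half-length $\beta/a_1+\frac34\varsigma S=\cE(\frac98S^2)$.

\subsubsection{Proof of Theorem \ref{thm:low}}
\emph{Step 1: $N+1$ scenarios.} Fix $d\in(\delta,1/2)$ and $T\ge t_0$. Let $a:=\bar a(d)$, let $s_0$ attain the corresponding minimum in (\ref{E}), and take $u=0$. For $t\le T$, define
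\[
\Delta(t):=(d-\rho(T-t))_+,\qquad g_0:=V(s_0+\Delta)-V(s_0-\Delta),\qquad b:=\min\{\beta,g_0/2\},
\]
and keep these functions constant after $T$. In scenario $0$, all cells have SOC $s_0+\Delta$ and voltage error $-b$. Scenario $i\in\{1,\dots,N\}$ differs only in cell $i$, which has SOC $s_0-\Delta$ and voltage error $b$. All these scenarios satisfy SA2. The drift of $z$ in scenario $i$ is that of scenario $0$ minus $g\,\mathbf e_i$, where $g:=(g_0-2\beta)_+\le2(a\Delta-\beta)_+$. Hence
\begin{equation}\label{I}
I:=\frac1{2\nu^2}\int_0^Tg^2dt\le\frac{2a^2}{3\rho\nu^2}\Big(d-\frac\beta a\Big)_+^3 .
\end{equation}
Since $a\ge a_1$, it follows from (\ref{I}) that, for any $\Lambda>0$,
\begin{equation}\label{implies}
I\ge\Lambda\quad\Longrightarrow\quad d\ge\kappa(d)\,\cE(\Lambda).
\end{equation}
By accuracy, the event $\mathcal A:=\{\hat s(T)\ge s_0\}$ has probability at least $1-\alpha$ in scenario $0$, and at most $\alpha$ in each other scenario.

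\emph{Step 2: the rank constraint.} Take a solution $\xi$ in scenario $0$, under a probability $\PP_0$. Let $\Pi(t)$ be the orthogonal projector onto the row space of $G(t,\xi(t))$, so that $G\Pi=G$ and $\operatorname{tr}\Pi\le n$. With the bounded process $\zeta_i:=g\,\Pi\mathbf e_i/\nu$, define
\[
\frac{d\PP_i}{d\PP_0}=\mathcal L_i:=\exp\Big(-\int_0^T\zeta_i^\top dW-\frac12\int_0^T|\zeta_i|^2dt\Big).
\]
By Girsanov's theorem, $W^i:=W+\int\zeta_i\,dt$ is a Brownian motion under $\PP_i$. The measurement $z^i$ of scenario $i$ driven by $W^i$ satisfies $dz^i=dz-g(\mathbf e_i-\Pi\mathbf e_i)dt$, so $G\,dz^i=G\,dz$. The same process $\xi$ is therefore a solution in scenario $i$ under $\PP_i$, and $\PP_i(\mathcal A)\le\alpha$. The data processing inequality for relative entropy gives
\[
L_\alpha\le-\EE_0\ln\mathcal L_i=\frac1{2\nu^2}\EE_0\int_0^Tg^2\,\Pi_{ii}\,dt .
\]
Summing over $i$ yields $NL_\alpha\le nI$.

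\emph{Step 3: the logarithmic term.} We repeat the construction with $\Pi$ equal to the identity. Under $\PP_0$, the $\mathcal L_i$ are now independent, with mean $1$ and variance $\ee^{2I}-1$. Thus
\[
\frac12\le\PP_0(\mathcal A)-\frac1N\sum_i\PP_i(\mathcal A)\le\frac12\EE_0\Big|\frac1N\sum_i\mathcal L_i-1\Big|\le\frac12\sqrt{\frac{\ee^{2I}-1}N},
\]
so $I\ge\frac12\ln N$. We conclude by applying (\ref{implies}) and letting $d$ decrease to $\delta$.

\subsubsection{Proof of Theorem \ref{thm:sharp}}
\emph{Step 1: construction.} Let
\begin{gather*}
H:=3+\frac3{M^3}\ln\frac3\alpha,\qquad L:=\ln\frac{90Mn}\alpha,\qquad J:=K+\Big\lfloor\frac{2(K+L)}H\Big\rfloor,\\
\eta^3:=4\Big(1+\frac1M\Big)\frac{\rho\nu^2HJ}{a_1^2},\qquad h:=\frac{2\nu^2H}{a_1^2\eta^2}.
\end{gather*}
Then $\rho Jh=\eta M/(2M+2)<\eta/2$. Time is divided into frames, each made of $J$ slots of length $h$. We use the groups of Section \ref{sec:design}. The continuous states are $\overline U_{RC}$, a timer, a level $v$ with $v(0)=1$, and one integrator $x_j$ per group, with
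\begin{equation}\label{test}
\dot v=-\frac u{3600Q},\qquad dx_j=dz_{\sigma_j}-\big(V(v)-\beta-a_1\eta\big)dt .
\end{equation}
At the start of a frame, each group selects its first cell and sets $x_j=0$. If $x_j\ge0$ at the end of a slot, the selected cell is \emph{cleared}, $x_j$ is reset to $0$ and the next cell is selected. Otherwise the integration continues on the same cell. A group that has cleared all its cells waits for the next frame.

A frame is a \emph{success} if all $N$ cells are cleared, and a \emph{failure} otherwise. At its end, we set $v^+=v+\eta-\rho Jh$ after a success and $v^+=v-3\eta/2$ after a failure. This is an up-and-down rule in the spirit of \cite{DM}. The output is $\hat s:=v-\beta/a_1-M\eta/2$.

Let $e_k$ be the value of $v-s_{\min}$ at the start of frame $k\ge0$. Within a frame, each $v-s_i$ varies by at most $\rho Jh$. Hence
\begin{equation}\label{steps}
e_{k+1}-e_k\in\Big[\frac\eta{M+1},\eta\Big]\ \text{after a success},\qquad e_{k+1}-e_k\in[-2\eta,-\eta]\ \text{after a failure}.
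\end{equation}

\emph{Step 2: one frame.} In this step, probabilities are conditional on the past at the start of frame $k$. Let $l_m:=2\beta/a_1+(m+5/2)\eta$ for integers $m\ge0$.

\emph{Case a): $e_k>l_{m-1}$ with $m\ge1$.} On a cell that is limiting at the start of the frame, the drift of $x_j$ is at most $-ma_1\eta$ throughout the frame. To clear this cell, a standard Brownian motion $\widetilde W$ started at its selection must satisfy $\widetilde W(t)\ge\theta t$ for some $t\ge h$, where $\theta:=ma_1\eta/\nu$. By the maximal inequality for the martingale $\exp(\theta\widetilde W(t)-\theta^2t/2)$, a success has probability at most $\ee^{-\theta^2h/2}=\ee^{-Hm^2}$.

\emph{Case b): $e_k\le-\eta/2$.} On every cell, the drift of $x_j$ is at least $a_1\eta$ throughout the frame. Let $N_i$ be the number of slots of the frame that are spent on cell $i$ and do not clear it. Given the past at the selection of this cell, the Gaussian tail bound at time $mh$ gives $\PP(N_i\ge m)\le\ee^{-Hm}$. The conditional mean of $\ee^{HN_i/2}$ is thus at most $1+\ee^{-H/2}\le2$. A group that does not finish has $\sum_iN_i\ge J-K+1>2(K+L)/H$, which has probability at most $2^K\ee^{-K-L}\le\ee^{-L}$. Hence a failure has probability at most $n\ee^{-L}=\alpha/(90M)$.

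\emph{Step 3: upper tail.} Let $\pi_k(m):=\PP(e_k>l_m)$. By (\ref{steps}) and Case a),
\[
\pi_{k+1}(m)\le\ee^{-Hm^2}\pi_k(m-1)+\pi_k(m+1),\qquad m\ge1 .
\]
We claim that
\[
\pi_k(m)\le2^m\ee^{-H(1^2+\dots+m^2)}+(3/4)^k\,2^{1/\eta-m}.
\]
This is clear for $m=0$, and it holds for $k=0$ because $e_0\le1$. Since $\ee^{-H}<1/8$, the recursion maps the first term to at most itself and multiplies the second by at most $3/4$. The claim follows by induction on $k$. For $m=M$, the first term is at most $\ee^{-HM^3/3}\le\alpha/3$. Hence $\pi_k(M)\le2\alpha/3$ for all large $k$, uniformly over the scenarios.

\emph{Step 4: lower tail.} Let $Z_k:=-e_k-5\eta/2$ and $U_k:=\ee^{Z_k/(2\eta)}\mathbf 1\{Z_k>0\}$, so that $U_0=0$. By (\ref{steps}), a success gives $U_{k+1}\le\ee^{-1/(2M+2)}U_k\le(1-\frac1{5M})U_k$. A failure gives $U_{k+1}=0$ if $e_k>-\eta/2$, and $U_{k+1}\le3(U_k+1)$ in any case. By Case b),
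\[
\EE U_{k+1}\le\Big(1-\frac1{10M}\Big)\EE U_k+\frac\alpha{30M}.
\]
Therefore $\PP(e_k<-5\eta/2)\le\EE U_k\le\alpha/3$ for all $k$.

\emph{Step 5: conclusion.} For large $k$, with probability at least $1-\alpha$, we have $-3\eta\le v-s_{\min}\le2\beta/a_1+(M+3)\eta$ throughout frame $k$. On this event,
\[
|\hat s-s_{\min}|\le\frac\beta{a_1}+\frac{(M+6)\eta}2=\cE\Big(\Big(1+\frac6M\Big)^3\Big(1+\frac1M\Big)\frac{M^3HJ}3\Big).
\]
Finally, $HJ\le HK+2(K+L)$ gives $M^3HJ/3\le K\ln(3/\alpha)+2M^3(K+L)$, so the error is at most $\cE(\Lambda_M)$.

\subsubsection{Proof of Corollary \ref{cor}}
We use that $\cE(\theta\Lambda)$ lies between $\cE(\Lambda)$ and $\theta^{1/3}\cE(\Lambda)$ for any $\theta>0$. By continuity of $\kappa$, the inequality of Theorem \ref{thm:low} holds at $\delta=\delta^\star$.

For $\alpha\le1/4$, we have $L_\alpha\ge\frac13\ln\frac1\alpha$, so the maximum in Theorem \ref{thm:low} is at least $\Lambda_0/5$. Moreover, $K\le2N/n$, $\ln\frac4\alpha\le2\ln\frac1\alpha$ and $\Lambda_0\ge\ln4$ give $S\le6\sqrt{\Lambda_0}$, so $\frac98S^2\le(7/2)^3\Lambda_0$. This proves (i).

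In (ii), the ratios of $\frac NnL_\alpha$, $S^2$ and $\Lambda_M$ to $\frac Nn\ln\frac1\alpha$ tend to $1$, $1$ and $(1+6/M)^4$, respectively. As $M$ is arbitrary, the claims follow from Theorems \ref{thm:scan}--\ref{thm:sharp}.

\subsubsection{Proof of Proposition \ref{prop:cap}}
The proof of Theorem \ref{thm:low} only uses $u=0$, so it is unaffected. For the upper bound, we add the state $q:=\int_0^tu$ and cut the interval containing the $\chi_i$ into $R$ equal parts, with midpoints $\bar\chi_r$. This partitions the cells into at most $R$ nonempty classes. For cell $i$ in class $r$, let $\tilde s_i:=s_i+(\chi_i-\bar\chi_r)q$. Then
\[
\dot{\tilde s}_i=-\bar\chi_ru+w_i,\qquad\tilde s_i(0)=s_i(0),\qquad|\tilde s_i-s_i|\le\Theta\bar q/(2R).
\]
Each class receives its own level $v_r$, with $v_r(0)=1$ and $\dot v_r=-\bar\chi_ru$. This level jumps as before, according to whether all the cells of the class have been cleared. When cell $i$ of class $r$ is tested, $V(v)$ in (\ref{test}) is replaced by $V(v_r-(\chi_i-\bar\chi_r)q)$.

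Set $L:=\ln(90MnR/\alpha)$. Each group treats its classes in turn, starting each with $x_j=0$. It allots $k+\lfloor2(k+L)/H\rfloor$ slots to a class of which it contains $k\ge1$ cells. This fits in $J:=K+\lfloor2(K+RL)/H\rfloor$ slots, and we define $\eta$ and $h$ with this $J$.

Steps 2--4 of the proof of Theorem \ref{thm:sharp} then apply to each class, with $\tilde s_i$ in place of $s_i$. The bound in Case b) becomes $\alpha/(90MR)$, and that of Step 4 becomes $\alpha/(3R)$. We use Step 4 for all classes, and Step 3 for one class that contains a minimizer of $\tilde s_i(T)$. The computation of Step 5 gives the result for the output $\min_rv_r-\beta/a_1-M\eta/2$.

\subsubsection{Proof of Theorem \ref{thm:bits}}
We use the scenarios of the proof of Theorem \ref{thm:low}, with $T=k_Th$ for a large integer $k_T$, and we evaluate $\omega$ at $d$ instead of $\delta$. Let $\PP_i$ now denote the law of the samples in scenario $i$. We replace the last word $m_{k_T}$ by the indicator of $\mathcal A$, which is also a function of $(m_{k_T-1},Y_{k_T})$.

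After a deterministic affine change, the $Y_k$ become independent Gaussian vectors $Z_k$ with identity covariance. Their mean is $0$ under $\PP_0$ and $\omega_k\mathbf e_i$ under $\PP_i$, where
\[
\omega_k:=\frac1{\nu\sqrt h}\int_{(k-1)h}^{kh}g\,dt\in[0,\omega],\qquad\sum_k\omega_k^2\le2I .
\]
Let $\varphi_k(x):=\ee^{\omega_kx-\omega_k^2/2}$. The likelihood ratio of $(m_1,\dots,m_k)$ between $\PP_i$ and $\PP_0$ is the $\PP_0$-martingale
\[
\mathcal L_{i,k}=\prod_{l\le k}(1+D_{i,l}),\qquad D_{i,k}:=\EE_0\big[\varphi_k(Z_{k,i})-1\,\big|\,m_1,\dots,m_k\big].
\]

\emph{Step 1: one sample.} Let $C:=\exp(\frac32\omega^2+\omega\sqrt{2\ln N})$. We claim that
\begin{equation}\label{onesample}
\sum_i\EE_0D_{i,k}^2\le4BC^2\omega_k^2 .
\end{equation}
We condition on $m_1,\dots,m_{k-1}$, so that $m_k$ is a function of the standard Gaussian vector $Z_k$. Let $x_*:=2\omega_k+\sqrt{2\ln N}$, which satisfies $\varphi_k(x_*)\le C$, and write
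\[
\varphi_k=\min\{\varphi_k,\varphi_k(x_*)\}+(\varphi_k-\varphi_k(x_*))_+ .
\]

The first term is $C\omega_k$-Lipschitz. Let $\zeta\in\mathbb R^N$ collect its centered values at $Z_{k,1},\dots,Z_{k,N}$. A centered $l$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\EE\ee^F\le\ee^{l^2/2}$ \cite[Theorem 5.5]{BLM}. Hence, by Jensen's inequality, for any $\theta\in\mathbb R^N$ and any word $m$ of probability $p_m>0$,
\[
\theta^\top\EE_0[\zeta\mid m_k=m]\le\tfrac12C^2\omega_k^2|\theta|^2+\ln(1/p_m).
\]
Optimizing over $\theta$ and averaging over $m$ gives $\EE_0|\EE_0[\zeta\mid m_k]|^2\le2C^2\omega_k^2B\ln2$. This entropy argument is also used in \cite{BHO}.

By convexity, the second term is at most $\omega_k\varphi_k(x)(x-x_*)_+$. A shift of the Gaussian variable shows that its second moment is at most
\[
\omega_k^2\ee^{\omega_k^2}\,\EE_0\big(Z_{k,i}-\sqrt{2\ln N}\big)_+^2\le\frac{C^2\omega_k^2}{2N}.
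\]
Centering and conditioning do not increase this moment. By Minkowski's inequality, the left-hand side of (\ref{onesample}) is at most $C^2\omega_k^2(\sqrt{2B\ln2}+1/\sqrt2)^2\le4BC^2\omega_k^2$.

\emph{Step 2: all samples.} For a given $i$, let $\tau$ be the first $k$ with $\mathcal L_{i,k}\ge2$, or $k_T$ if there is none. Then $(1-\mathcal L_{i,k_T})_+\le|\mathcal L_{i,\tau}-1|$. By orthogonality of martingale increments,
\[
\frac14\le\big(\PP_0(\mathcal A)-\PP_i(\mathcal A)\big)^2\le\EE_0(\mathcal L_{i,\tau}-1)^2\le4\sum_k\EE_0D_{i,k}^2 .
\]
Summing over $i$ and using (\ref{onesample}), we obtain $I\ge N/(128BC^2)$. The result follows from (\ref{implies}) by letting $d$ decrease to $\delta$.

\section{Numerical illustration}\label{sec:num}
We evaluate the formulas of Theorems \ref{thm:scan} and \ref{thm:low}; no simulation is involved. We take $N=200$ and $a_1=2.3$ mV/\% from the example in \cite{KPRN}. We choose $\nu^2=0.1$ mV$^2$s, which corresponds to $1$ mV of noise at $10$ Hz, and $\rho=10\%$ per hour, which corresponds to a capacity error of about $10\%$ at 1C. We set $\alpha=10^{-6}$ and $\beta=0$. The lower bounds in Table \ref{tab} are given for $\kappa=1$, and must be multiplied by $\kappa(\delta^\star)$ otherwise.

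\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
Rank $n$ & $1$ & $4$ & $20$ & $200$\\
\midrule
Lower bound for every estimator & $0.60$ & $0.37$ & $0.22$ & $0.10$\\
Guarantee of the scanning estimator & $0.70$ & $0.48$ & $0.33$ & $0.23$\\
\bottomrule
\end{tabular}
\caption{Bounds on the minimum SOC estimation error, in \% of SOC, rounded outward.}
\label{tab}
\end{table}

For $n=1$, the scanning estimator has three continuous states, with $1/\lambda\approx84$ s and $t_0\approx14$ min. Its guarantee exceeds the lower bound for rank one by less than $17\%$. That lower bound is in turn more than $2.6$ times the error guaranteed with one observer per cell.

\section{Conclusion}\label{sec:conc}
For a series pack with a strictly increasing OCV, bounded model errors and independent white voltage noises, we have determined how the worst-case accuracy of minimum SOC estimation depends on the number of voltage-driven states. The characterization holds up to constant factors whenever the optimal error is below $1/2$, and with the exact constant in the regime of Corollary \ref{cor}(ii). In that regime, single-cell observers with a level-crossing switching rule are within a factor $1.041$ of optimal. The lower bounds come from nearly balanced packs. The best accuracy for packs in which only a few cells are close to limiting remains open, as does the exact constant at a fixed risk.

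\end{document}
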